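\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\e}{\mathrm{e}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\Li}{\mathrm{Li}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{RHP}{Riemann--Hilbert problem}
\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{On the differential equations satisfied by the Zakharov--Shabat potential of the real Ginibre ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be the limiting distribution function of the largest real eigenvalue of a real Ginibre matrix. Baik and Bothner \cite{BB} wrote $F$ in terms of the Zakharov--Shabat potential with reflection coefficient $-\sqrt\gamma\,\e^{-k^2/4}$, $\gamma=1$. Minakov \cite{M} took this potential as the initial value of a solution $q(x,t;\gamma)$ of the modified Korteweg--de Vries (MKdV) equation.

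We determine the algebraic differential equations that this solution satisfies. First, $q$ and $v=\int_x^{\infty}q^2$ obey one more equation, an exact deformation of Painlev\'e II which contains derivatives in $\gamma$. Second, every polynomial differential relation for $q$ and $v$ in the variables $x,t,\gamma$ follows from this equation, MKdV, and the formulas for $v_x$ and $v_t$. Third, for each fixed $t\in\R$ and $\gamma\in(0,1]$, the function $q$ satisfies no algebraic ordinary differential equation in $x$, of any order. Neither does $F$. Thus $F$, unlike the Tracy--Widom laws, cannot be built from Painlev\'e transcendents by finitely many algebraic operations, differentiations, integrations and compositions.
\end{abstract}

\tableofcontents

\section{Introduction}
For $\gamma\in(0,1]$ and real $x,t$, put
\[
R(k;\gamma)=-\sqrt\gamma\,\e^{-k^2/4},\qquad \theta(k)=kx+4k^3t.
\]
We work with the following Riemann--Hilbert problem (RHP), normalized as in \cite{M}.

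\begin{RHP}\label{rhp}
Find a $2\times2$ matrix function $\M(k)=\M(x,t;k;\gamma)$ such that
\begin{itemize}
\item $\M$ is analytic off $\R$, with continuous boundary values $\M_\pm(k)=\M(k\pm i0)$;
\item on the real line,
\[
\M_-=\M_+\begin{pmatrix}1&R\,\e^{-2i\theta}\\-R\,\e^{2i\theta}&1-R^2\end{pmatrix};
\]
\item $\M(k)\to\1$ as $k\to\infty$.
\end{itemize}
\end{RHP}

\noindent Its solution gives three functions of $(x,t;\gamma)$,
\[
q=-2i\lim_{k\to\infty}k\,\M_{12}(k),\qquad v=\int_x^{+\infty}q^2(z,t;\gamma)\d z,\qquad u=q^2-q_x .
\]
Here $u$ solves the Korteweg--de Vries equation and $q$ solves MKdV \cite{M}. Together with the conservation law for $q^2$, the latter reads
\begin{equation}\label{mkdv}
q_t=6q^2q_x-q_{xxx},\qquad v_x=-q^2,\qquad v_t=2qq_{xx}-q_x^2-3q^4 .
\end{equation}
At the time $t=0$, set $\sigma(s)=\int_s^{+\infty}q(z,0;\gamma)\d z$ and
\begin{equation}\label{F}
F(2s;\gamma)=\exp\left[-\frac12\int_s^{+\infty}v(z,0;\gamma)\d z\right]\sqrt{\cosh\sigma(s)-\sqrt\gamma\,\sinh\sigma(s)} .
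\end{equation}

\begin{thrm}[Baik, Bothner \cite{BB}]
Let $\lambda_n$ be the largest real eigenvalue of an $n\times n$ matrix whose entries are independent standard real Gaussians. Then $\mathbb{P}(\lambda_n\le\sqrt n+s)\to F(s;1)$ as $n\to\infty$, for each $s\in\R$.
\end{thrm}

This theorem rests on the Fredholm determinant formula of Rider, Sinclair \cite{RS} and Poplavskyi, Tribe, Zaboronski \cite{PTZ}. Formula \eqref{F} has the same shape as the Tracy--Widom formula for symmetric matrices \cite{TW}, with $q$ in the place of the Hastings--McLeod solution of Painlev\'e II. Minakov \cite{M} connected the two functions through the time $t$: for $\gamma=1$, the Hastings--McLeod solution governs the region $x=\OO(t^{1/3})$ as $t\to+\infty$ \cite{DVZ}.

It is noted in \cite{RS,BB} that the real Ginibre kernel lacks the form from which Painlev\'e equations are usually derived. This rules out one method, but it does not rule out an equation. So we ask: {\it which differential equations, besides MKdV, does $q$ satisfy? In particular, is it of Painlev\'e type at any finite time?}

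An analytic function $y(x)$ is called {\it differentially algebraic} if $P(x,y,y',\dots,y^{(N)})\equiv0$ for some $N$ and some nonzero polynomial $P$ with complex coefficients (see Section \ref{sectDA}). Throughout,
\[
D=\gamma\,\partial_\gamma .
\]

\begin{thrm}\label{main}
\begin{enumerate}[(a)]
\item For all real $x,t$ and $\gamma\in(0,1]$,
\begin{equation}\label{string}
12t\,(q_{xx}-2q^3)-4xq=Dq_x+2q\,Dv .
\end{equation}

\item For every fixed $t\in\R$, the functions
\begin{equation}\label{list}
x,\quad\gamma,\quad \partial_x^mq\ \ (m\ge0),\quad D^nq\ \ (n\ge1),\quad D^nv\ \ (n\ge0)
\end{equation}
of $(x,\gamma)\in\R\times(0,1)$ are algebraically independent over $\CC$.

Consequently, suppose that a polynomial in $x,t,\gamma$ and in the derivatives $\partial_t^l\partial_x^mD^nq$, $\partial_t^l\partial_x^mD^nv$ $(l,m,n\ge0)$ vanishes on $\R^2\times(0,1)$. Then it belongs to the differential ideal generated by the four equations \eqref{mkdv}, \eqref{string}.

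\item For every fixed $t\in\R$ and $\gamma\in(0,1]$, neither $q(\cdot,t;\gamma)$ nor $u(\cdot,t;\gamma)$ is differentially algebraic.
\end{enumerate}
\end{thrm}

\begin{cor}
For every $\gamma\in(0,1]$, the function $F(\cdot;\gamma)$ is not differentially algebraic. The same is true of the limit law of the largest real eigenvalue when each real eigenvalue is retained independently with probability $\xi\in(0,1]$.

Hence none of these functions can be obtained from elementary functions and solutions of Painlev\'e equations by finitely many algebraic operations, differentiations, integrations and compositions.
\end{cor}

\begin{proof}
By \cite[Theorem 1.9]{BB2}, the thinned law is given by \eqref{F} with $\gamma=2\xi-\xi^2$ and with the square root replaced by $c_1\e^{\sigma/2}+c_2\e^{-\sigma/2}$, where $0\le c_1<c_2$ are constants. So in both cases we deal with a function
\[
Y(s)=\exp\Big[-\frac12\int_s^{+\infty}v\d z+f(\sigma(s))\Big],
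\]
where $f'(\sigma)$ is a rational function of $\e^{\sigma}$ and $f'(0)\neq0$. We have
\[
(\e^\sigma)'=-q\,\e^\sigma,\qquad f'(\sigma)\,q'=\big(f''(\sigma)-\tfrac12\big)q^2-(\ln Y)'' .
\]
Also $f'(\sigma(s))\not\equiv0$, because $\sigma(+\infty)=0$. Thus the field generated by $\e^\sigma$ and $q$ over $\CC(s,Y,Y',\dots)$ is closed under differentiation. If $Y$ were differentially algebraic, this field would have finite transcendence degree, contrary to (c). The last assertion follows from the closure properties recalled in Section \ref{sectDA}.
\end{proof}

\begin{rem}
For $t>0$, put $s=(3t)^{-1/3}x$ and $p=(3t)^{1/3}q$. Then \eqref{string} becomes
\[
p_{ss}-sp-2p^3=\frac{1}{4(3t)^{2/3}}\Big(Dp_s+2p\,D\!\int_s^{+\infty}p^2\Big).
\]
This is Painlev\'e II with an exact correction term. At $t=0$, with $y=2\ln\gamma$, equation \eqref{string} gives
\[
\partial_x\Big(\frac{q_{xy}}{2q}\Big)=\partial_y(q^2)-1 .
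\]
This is the equation that Its, Izergin, Korepin and Slavnov \cite{IIKS} found for the finite-temperature sine kernel; see also \cite{CT}. We prove (a) by their method. We are not aware of an earlier appearance of this equation in the real Ginibre problem.
\end{rem}

\begin{rem}
Parts (b) and (c) come from the complex zeros of $1-R^2$. Each zero contributes an exponential to the expansion as $x\to-\infty$, and a differential equation cannot accommodate too many independent exponentials. This principle is due to Ostrowski \cite{O}, and it settles (c) for $t\le0$.

For $t>0$ the expansion reaches only the finitely many zeros with $0<\Im k<1/(96t)$, so a further step is needed. We show, from the behaviour as $x\to+\infty$, that an equation valid for one $\gamma$ is valid for all $\gamma$. We then continue it to $\gamma\to-\infty$, where arbitrarily many zeros enter the strip.

The same zeros occur as Bethe roots for the exclusion process on a ring, together with series similar to \eqref{series} below \cite{BL,P}.
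\end{rem}

\begin{rem}
The zeros of $1-R^2$ off the imaginary axis are not taken into account in \cite{M}, and this affects the error terms stated there. For $t=0$, $\gamma=1$, Lemma \ref{lemExp} gives
\[
q+v=\sqrt{2/\pi}\,\zeta(\tfrac32)+A\,\e^{2\sqrt{2\pi}\,x}\big(\cos(2\sqrt{2\pi}\,x+\varphi)+o(1)\big),\qquad x\to-\infty,
\]
with real constants $A\ne0$ and $\varphi$. So the remainders in \cite[Theorem 2(d)]{M} cannot be $\OO(\e^{-C|x|})$ for every $C$. We do not use those estimates.
\end{rem}

\begin{rem}
Equation \eqref{string} evaluates the integral in the conserved quantity $M(\gamma)$ of \cite{M}. At $t=0$ it implies $\partial_x\big[(Dq)^2-(Dv)^2\big]=-4x\,D(q^2)$. Integrating over $\R$ and using Lemma \ref{lemExp}, we get for $\gamma<1$
\[
D\int_{\R}x\,q^2(x,0;\gamma)\d x=-\frac1{2\pi}\,\Li_{1/2}(\gamma)^2 .
\]
This agrees with the known constant in the left tail \cite[Theorem 1.13]{BB2}, \cite{FTZ}, and serves as a check of \eqref{string}.
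\end{rem}

\section{Proof of (a)}\label{sectA}
We first solve the RHP by the Marchenko equation \cite{Mar}, in a form that allows complex $\gamma$. Let $\mathcal H$ be the Hardy space of the functions $\int_0^\infty\mu(y)\e^{iky}\d y$ with $\mu\in L^2(0,\infty)$. For a Schwartz function $\rho$, put
\[
\check\rho(y)=\frac1{2\pi}\int_\R\rho(k)\e^{iky}\d k,\qquad (H_\rho\mu)(y)=\int_0^\infty\check\rho(y+z)\mu(z)\d z .
\]

\begin{lemma}\label{lemMar}
Let $\mu\in L^2(0,\infty)$, and for real $k$ let
\[
b(k)=1+\int_0^\infty\mu(y)\e^{iky}\d y,\qquad a(k)=b(-k)-\rho(k)b(k).
\]
Then $a\in1+\mathcal H$ if and only if
\begin{equation}\label{mar}
\mu=\check\rho+H_\rho\mu\quad\text{on }(0,\infty).
\end{equation}
In this case $a$ and $b$ are smooth in the closed upper half-plane. They have there differentiable asymptotic expansions in powers of $1/k$, which begin with
\[
a=1-\frac{i\mu(0)}k+\dots,\qquad b=1+\frac{i\mu(0)}k+\dots .
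\]
\end{lemma}

\begin{proof}
Extend $\mu$ by zero to $y<0$. Then $(a-1)^\vee=\mu-(\rho b)^\vee=\mu-\check\rho-H_\rho\mu$, and $a-1\in\mathcal H$ means that this function vanishes for $y>0$. If \eqref{mar} holds, then $\mu$ is smooth on $[0,\infty)$ and rapidly decreasing with all its derivatives. Hence $\rho b$ is a Schwartz function, and
\[
a(k)=1-\int_0^\infty(\rho b)^\vee(-y)\,\e^{iky}\d y,\qquad(\rho b)^\vee(0)=\mu(0+).
\]
Integration by parts gives the expansions.
\end{proof}

Write $\gamma=w^2$ and
\[
r(k)=w\,\e^{-k^2/4+2i\theta(k)},\qquad \phi(y)=\frac1{2\pi}\int_\R\e^{-k^2/4+8itk^3+iky}\d k .
\]
Then $H_r=wH$, where $H$ is the operator on $L^2(0,\infty)$ with the real symmetric kernel $\phi(2x+y+z)$. By Plancherel's theorem, $\|H\mu\|<\|\mu\|$ for $\mu\ne0$. As $H$ is compact, $\|H\|<1$.

Therefore \eqref{mar} with $\rho=\pm r$ has a unique solution $\mu_\pm$ for every complex $w$ outside $(-\infty,-1)\cup(1,+\infty)$. Let $a_\pm,b_\pm$ be the corresponding functions. As an element of the Schwartz space, $r$ is smooth in $(x,t,w)$ and, for fixed $t$, analytic in $(x,w)$. Hence so are $\mu_\pm$, and the expansions in $1/k$ can be differentiated in the parameters.

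Define
\[
\M(k)=\frac12\begin{pmatrix}a_++a_-&b_+-b_-\\a_+-a_-&b_++b_-\end{pmatrix}\ \ (\Im k>0),\qquad \M(k)=\sigma_1\M(-k)\sigma_1\ \ (\Im k<0),
\]
where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. After multiplication on the left by the rows $(1,\pm1)$, the jump condition becomes the relation $a_\pm(k)=b_\pm(-k)\mp r(k)b_\pm(k)$, taken at $k$ and at $-k$. So for $w=\sqrt\gamma$ this is a solution of RHP \ref{rhp}. By Liouville's theorem, $\det\M=1$ and the solution is unique.

The jump of $\Psi=\M\e^{-i\theta\sigma_3}$ does not depend on $x$. By the usual Liouville argument,
\[
\Psi_x=U\Psi,\qquad U=-ik\sigma_3-q\sigma_1 .
\]
The diagonal terms of order $1/k$ in this equation show that $\mu_+(0)+\mu_-(0)$ has $x$-derivative $-q^2$. This sum tends to $0$ as $x\to+\infty$. Thus
\begin{equation}\label{qv}
q=\mu_+(0)-\mu_-(0),\qquad v=\mu_+(0)+\mu_-(0),\qquad \M=\1-\frac{q\sigma_2+iv\sigma_3}{2k}+\OO(k^{-2}).
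\end{equation}
These formulas continue $q$ and $v$ analytically to complex $w$.

\begin{proof}[Proof of (a)]
The vector field $\partial_k+kD$ annihilates $R$, and so it annihilates the jump matrix of $\Psi$. Hence
\[
B:=(\partial_k+kD)\Psi\cdot\Psi^{-1}=(\partial_k+kD)\M\cdot\M^{-1}-i(x+12tk^2)S,\qquad S:=\M\sigma_3\M^{-1},
\]
is entire in $k$, and equals the polynomial part of its expansion at infinity.

Write $S=s_1\sigma_1+s_2\sigma_2+s_3\sigma_3$. The relations $S_x=[U,S]$ and $S^2=\1$ give
\[
\partial_xs_1=-2ks_2,\qquad \partial_xs_2=2ks_1+2iqs_3,\qquad s_1^2+s_2^2+s_3^2=1 .
\]
Since $S=\sigma_3+\OO(1/k)$, it follows that, up to $\OO(k^{-3})$,
\[
s_1=-\frac{iq}k,\qquad s_2=\frac{iq_x}{2k^2},\qquad s_3=1+\frac{q^2}{2k^2}.
\]
With \eqref{qv} we obtain $B=B_1\sigma_1+B_2\sigma_2+B_3\sigma_3$, where
\[
B_1=-12tkq,\qquad B_2=6tq_x-\tfrac12Dq,\qquad B_3=-i\big(x+12tk^2+6tq^2+\tfrac12Dv\big).
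\]
The two equations for $\Psi$ are compatible, so $B_x-(\partial_k+kD)U=[U,B]$. The $\sigma_2$-component of this identity is $\partial_xB_2=2kB_1+2iqB_3$, that is,
\[
6tq_{xx}-\tfrac12Dq_x=2xq+12tq^3+q\,Dv .
\]
This is \eqref{string}.
\end{proof}

\section{Analysis for $x\to+\infty$}
For $P\in\CC[y_0,\dots,y_N]$ we write $P[y]=P(y,y',\dots,y^{(N)})$.

\begin{lemma}\label{lemProp}
Let $t>0$. If $P[q(\cdot,t;\gamma_0)]\equiv0$ for one $\gamma_0\in(0,1]$, then $P[q(\cdot,t;\gamma)]\equiv0$ for all $\gamma\in(0,1]$.
\end{lemma}

\begin{proof}
{\bf Expansion in $w$.} For real $x$ and $|w|\le1$, the Neumann series of \eqref{mar} gives $q=2\sum_{n\text{ odd}}w^nh_n(x)$. Here $h_1=\phi(2x)$ and
\[
h_n=\int_{(0,\infty)^{n-1}}\phi(2x+y_1)\,\phi(2x+y_1+y_2)\cdots\phi(2x+y_{n-1})\d y .
\]
The series can be differentiated in $x$. As $t>0$, the contour in the definition of $\phi$ can be moved to any horizontal line $\Sigma$ in the upper half-plane. Integrating in $y$, we find
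\begin{equation}\label{hn}
h_n(x)=\frac{i^{n-1}}{(2\pi)^n}\int_{\Sigma^n}\frac{\prod_{j=1}^n\e^{-k_j^2/4+2i\theta(k_j)}}{\prod_{j=1}^{n-1}(k_j+k_{j+1})}\d k_1\cdots\d k_n .
\end{equation}
In particular $h_n$ is entire in $x$. Hence $P[q]=\sum_{n\ge0}w^nP_n(x)$ with entire functions $P_n$, where $P_0$ is constant. We must show that all $P_n$ vanish.

{\bf Bounds in a half-plane.} For $\Re x\ge1$, put
\[
\beta=\sqrt{x/(12t)},\qquad\omega(x)=\e^{-\frac43x\beta},\qquad\Sigma=i\beta+\R .
\]
Then $\Re\beta\ge(12t)^{-1/2}$. For $k=i\beta+\xi$ with real $\xi$,
\[
2i\theta(k)=-\tfrac43x\beta-24t\beta\xi^2+8it\xi^3 .
\]
So on $\Sigma$ we have
\[
|\e^{2i\theta(k)}|\le|\omega(x)|,\qquad|\e^{-k^2/4}|\le\e^{|x|/(48t)}\e^{-(\Re k)^2/4},\qquad|k_j+k_{j+1}|\ge2(12t)^{-1/2}.
\]
Taking $m\le N$ derivatives of \eqref{hn} adds a factor of modulus at most $2^N\prod_j(1+|k_j|)^N$. Therefore $|h_n^{(m)}(x)|\le(\e^{C|x|}|\omega(x)|)^n$, with $C$ independent of $n$ and $x$.

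The function $P_n$ is a combination, with bounded coefficients, of $\OO(n^{\deg P})$ products of such derivatives. In each product the indices add up to $n$. After increasing $C$, we get
\begin{equation}\label{Pn}
|P_n(x)|\le\big(\e^{C|x|}|\omega(x)|\big)^n,\qquad n\ge1,\quad\Re x\ge1 .
\end{equation}

{\bf Separation of the orders.} Suppose that some $P_n\not\equiv0$, and take the least such $n$. With $w_0=\sqrt{\gamma_0}$, the hypothesis gives $P_n=-\sum_{m>n}w_0^{m-n}P_m$ on the real line. By \eqref{Pn}, the function $g=P_n/\omega^n$ then satisfies, for some $c>0$,
\[
g(x)=\OO(\e^{nC|x|})\quad(\Re x\ge1),\qquad g(x)=\OO(\e^{-cx^{3/2}})\quad(x\to+\infty).
\]
Choose an integer $A>2nC/\pi$. For $\lambda>0$ consider $g_\lambda(x)=g(x)\,\Gamma(x)^A\,\e^{\lambda(x-1)}$. Since $|\Gamma(1+iy)|^2=\pi y/\sinh\pi y$, we have $|g_\lambda|\le K$ on the line $\Re x=1$, with $K$ independent of $\lambda$. Moreover, $g_\lambda$ is bounded on $[1,+\infty)$ and is $\OO(\e^{|x|^{3/2}})$ in the half-plane.

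By the Phragm\'en--Lindel\"of theorem, $g_\lambda$ is bounded in each of the two quadrants. Being bounded in the half-plane, it is bounded there by $K$. Letting $\lambda\to+\infty$ gives $g\equiv0$, a contradiction.
\end{proof}

\section{Analysis for $x\to-\infty$ and proof of (b), (c)}
In this section $t\in\R$ is fixed, $\gamma=\e^\nu$ and $w=\e^{\nu/2}$, so that $D=\partial_\nu$. The parameter $\nu$ is either $0$ or a point of the connected open set
\[
\Omega=\{\nu\in\CC:\ \e^\nu\notin[1,+\infty)\}.
\]
By Section \ref{sectA}, $q$ and $v$ are analytic in $\nu\in\Omega$.

\subsection{Functions $T(k)$, $\kappa_j$, $E_j$}
Let $f(s)=\ln(1-\gamma\e^{-s^2/2})$, with the principal branch of the logarithm. As in \cite{M}, put
\[
T(k)=\exp\left[\frac1{2\pi i}\int_\R\frac{f(s)\d s}{s-k}\right]\quad(\Im k>0),\qquad T_1=-\frac1{2\pi}\int_\R f(s)\d s=\frac{\Li_{3/2}(\gamma)}{\sqrt{2\pi}} .
\]
The function $T$ extends to a bounded analytic function in a half-plane $\Im k>-\varepsilon$. Since $f$ is even,
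\begin{equation}\label{T}
T(k)T(-k)=1-\gamma\e^{-k^2/2}\quad(k\in\R),\qquad T(k)=1-\frac{iT_1}k+\OO(k^{-2})\quad(\Im k\ge0).
\end{equation}
It has no zeros in $\Im k\ge0$, except for a simple zero at $k=0$ when $\nu=0$. (For $\nu=0$ these facts follow by writing $T=\frac k{k+i}\widehat T$, where $\widehat T$ is defined like $T$ from the function $f(s)+\ln(1+s^{-2})$, which is analytic near $\R$.)

The zeros of $1-\gamma\e^{-k^2/2}$ in the upper half-plane are simple. They are the points $i\kappa_j$, where
\[
\kappa_j=\sqrt{-2(\nu+2\pi ij)},\qquad\Re\kappa_j>0,\qquad j\in\Z .
\]
The index $j=0$ is omitted when $\nu=0$. The $\kappa_j$ are distinct, and $\Re\kappa_j\to+\infty$ as $|j|\to\infty$. Define
\[
E_j=(-1)^j\,\frac{T(i\kappa_j)^2}{\kappa_j}\,\e^{2\kappa_jx-8\kappa_j^3t}\neq0 .
\]

\begin{lemma}\label{lemE}
\begin{enumerate}
\item For all but countably many $\nu\in\Omega$, the numbers $\kappa_j$ are linearly independent over $\Z$.
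\item For $\nu\in\Omega$ and $n\ge1$ we have $D^nE_j=G_n(\kappa_j)E_j$. Here $G_n(\kappa)$ is a linear combination of $\kappa^{-2n},\dots,\kappa^n$, whose coefficients are polynomial in $x$, analytic in $\nu$ and independent of $j$. The coefficient of $\kappa^{-2n}$ is $(2n-1)!!$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. As $\nu\to-2\pi ij$, the derivative $D\kappa_j=-1/\kappa_j$ is unbounded, while each of the other $D\kappa_l$ stays bounded. So a nontrivial integer combination of the $\kappa_j$ is a nonzero analytic function on $\Omega$. There are countably many such combinations, each with at most countably many zeros.

2. We have $f'(s)=-s\,Df(s)$, and $Dk=1/k$ for $k=i\kappa_j$. After an integration by parts, the total derivative of $\ln T(i\kappa_j)$ in $\nu$ equals
\[
\frac1{2\pi i}\int_\R\frac{Df(s)+f'(s)/k}{s-k}\d s=-\frac1{2\pi ik}\int_\R Df(s)\d s=-\frac{DT_1}{\kappa_j}.
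\]
Hence
\[
G_1=\kappa^{-2}-2(x+DT_1)\kappa^{-1}+24t\kappa,\qquad G_{n+1}=G_1G_n+\partial_\nu G_n-\kappa^{-1}\partial_\kappa G_n ,
\]
and the claim follows by induction.
\end{proof}

\subsection{Expansion in exponentials}
Put $W=q+v=2\mu_+(0)$, and introduce the formal power series in the $E_j$
\begin{equation}\label{series}
\widehat W=2T_1+2\sum_{n\ge1}(-1)^{n-1}\sum_{j_1,\dots,j_n}\frac{E_{j_1}\cdots E_{j_n}}{(\kappa_{j_1}+\kappa_{j_2})\cdots(\kappa_{j_{n-1}}+\kappa_{j_n})}.
\end{equation}
The {\it exponent} of a monomial $E_{j_1}\cdots E_{j_n}$ is $2(\kappa_{j_1}+\dots+\kappa_{j_n})$, and its {\it weight} is $\Re(\kappa_{j_1}+\dots+\kappa_{j_n})$. Only finitely many monomials have weight below a given number $\eta$. The subscript $<\eta$ will denote the part of a series that consists of them. We call $\eta>0$ {\it admissible} if it is not the weight of a monomial and
\[
96\,t\,\eta<1 .
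\]

\begin{lemma}\label{lemExp}
Let $\nu\in\Omega\cup\{0\}$ and let $\eta$ be admissible. Then
\[
W=\widehat W_{<\eta}+\OO(\e^{2\eta x}),\qquad x\to-\infty,
\]
and this relation can be differentiated in $x$ any number of times.

If $\nu\in\Omega$, it can also be differentiated in $\nu$. In that case the same statements hold for $q$ and for $v$, with the parts $\widehat q$ and $\widehat v$ of \eqref{series} of odd and of even degree, respectively.
\end{lemma}

\begin{proof}
{\bf The left Marchenko equation.} Write $a=a_+$, $b=b_+$, and put
\[
\tilde b(k)=\frac{a(k)}{T(k)},\qquad\ell(k)=r(-k)\frac{T(k)}{T(-k)}=\frac{w\,\e^{-k^2/4-2i\theta(k)}\,T(k)^2}{1-\gamma\e^{-k^2/2}} .
\]
Then $\ell$ is a Schwartz function on $\R$, and $\tilde b\in1+\mathcal H$. For $\nu=0$ the latter uses the smoothness of $a$ and the equality $a(0)=(1-w)b(0)=0$.

From $a(k)=b(-k)-r(k)b(k)$ we get $a(-k)+r(-k)a(k)=(1-\gamma\e^{-k^2/2})b(k)$. Dividing by $T(-k)$ and using \eqref{T}, we find
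\[
\tilde b(-k)+\ell(k)\tilde b(k)=T(k)b(k)\in1+\mathcal H .
\]
By Lemma \ref{lemMar}, $\tilde b=1+\int_0^\infty\tilde\mu(y)\e^{iky}\d y$ with $\tilde\mu=-\check\ell-H_\ell\tilde\mu$. The terms of order $1/k$ in $a=T\tilde b$ give
\[
W=2T_1-2\tilde\mu(0).
\]

{\bf Residues.} On a line $k=\xi+i\eta'$ with $0\le\eta'\le\eta$, we have
\[
|\e^{-k^2/4-8itk^3}|\le C\e^{-(1-96t\eta')\xi^2/4}.
\]
So the contour in $\check\ell$ can be moved to $\Im k=\eta$. At $k=i\kappa_j$ the derivative of $1-\gamma\e^{-k^2/2}$ equals $i\kappa_j$, and $w\e^{-k^2/4}=(-1)^j$. Hence
\begin{equation}\label{res}
\check\ell(y)=\sum_{\Re\kappa_j<\eta}E_j\,\e^{-\kappa_jy}+\OO\big(\e^{\eta(2\Re x-y)}\big),
\end{equation}
uniformly for $y\ge0$ and for complex $x$ with $\Re x\le0$, $|\Im x|\le1$. In particular $|\check\ell(y)|\le C\e^{\delta(2\Re x-y)}$ for some $\delta>0$.

{\bf Iteration.} For large negative $x$ we have $\|H_\ell\|<1$, and so
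\[
W=2T_1+2\sum_{n\ge1}(-1)^{n-1}\int_{(0,\infty)^{n-1}}\check\ell(y_1)\,\check\ell(y_1+y_2)\cdots\check\ell(y_{n-1})\d y ,
\]
where the integral for $n=1$ means $\check\ell(0)$. The $n$-th integral is at most $(C\e^{2\delta\Re x})^n$ in modulus. So the series is analytic in a half-strip $\Re x<x_0$, $|\Im x|<1$, and the terms with $n\ge\eta/\delta$ add up to $\OO(\e^{2\eta\Re x})$. Inserting \eqref{res} in the other terms gives $\widehat W_{<\eta}+\OO(\e^{2\eta\Re x})$. Cauchy's estimates now permit differentiation in $x$.

If $\nu\in\Omega$, then $\eta$ stays admissible in a small complex neighbourhood of $\nu$, and all the bounds are uniform there. So Cauchy's estimates apply in $\nu$ as well. Finally, for $\nu\in\Omega$ the argument also applies to $v-q=2\mu_-(0)$, with $\ell$ and $E_j$ replaced by $-\ell$ and $-E_j$.
\end{proof}

We will use the lemma in the following way. Let $P$ be a polynomial in $x$, $\gamma$ and some of the derivatives covered by the lemma. Let $\widehat P$ be the formal series obtained by substituting the expansions into $P$. Its coefficients are polynomials in $x$, and for some $A$ we have $P=\widehat P_{<\eta}+\OO(|x|^A\e^{2\eta x})$. Then
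\begin{equation}\label{cancel}
\text{if $P$ vanishes for all $x$, the terms of $\widehat P_{<\eta}$ with any given exponent add up to zero.}
\end{equation}
Indeed, $\int_{-\infty}^0\widehat P_{<\eta}(x)\,\e^{-zx}\d x$ is then analytic for $\Re z<2\eta$. On the other hand, it is a rational function of $z$ with a pole at every exponent whose terms do not cancel.

\subsection{Large negative $\gamma$, and proof of (b)}
Suppose that $P(x,\gamma,\mathbf v,\mathbf q)\equiv0$ on $\R\times(0,1)$ for a nonzero polynomial $P$, where
\[
\mathbf v=(v,Dv,\dots,D^Nv),\qquad\mathbf q=(q,\partial_xq,\dots,\partial_x^Nq,\ Dq,\dots,D^Nq).
\]
By analytic continuation, the relation holds for all $\nu\in\Omega$. Let $P_*\neq0$ be the homogeneous part of $P$ of the lowest degree in $\mathbf q$, and let $d\ge0$ be this degree.

Take $\nu=\tau+i\pi$ with real $\tau$. For each fixed $j$,
\[
\Re\kappa_j=\Re\sqrt{-2\tau-2\pi i(2j+1)}\to0,\qquad\tau\to+\infty .
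\]
So for every sufficiently large $\tau$ there is an admissible $\eta$ with
\[
\eta>d\max_{0\le j\le3N}\Re\kappa_j .
\]
Exclude the countably many $\tau$ at which the $\kappa_j$ are dependent over $\Z$ (Lemma \ref{lemE}). For the remaining $\tau$, different monomials have different exponents. By \eqref{cancel}, every monomial of degree $d$ in $E_0,\dots,E_{3N}$ then has zero coefficient in $\widehat P$.

We now compute these coefficients. Up to terms of degree at least two,
\[
\widehat q=2\sum_jE_j,\qquad\widehat v=2T_1 .
\]
Put $\mathbf v_\infty=2(T_1,DT_1,\dots,D^NT_1)$ and
\[
\mathbf g(\kappa)=\big(1,2\kappa,\dots,(2\kappa)^N,\ G_1(\kappa),\dots,G_N(\kappa)\big).
\]
The vanishing of the coefficients says that, for every real $x$,
\begin{equation}\label{lowest}
P_*\Big(x,\gamma,\mathbf v_\infty,\ 2\sum_{j=0}^{3N}z_j\,\mathbf g(\kappa_j)\Big)=0\qquad\text{for all }z_0,\dots,z_{3N}\in\CC .
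\end{equation}

By Lemma \ref{lemE}, the components of $\mathbf g$ have different lowest powers of $\kappa$. So a nontrivial linear combination of them is $\kappa^{-2N}$ times a nonzero polynomial of degree at most $3N$. It cannot vanish at all the points $\kappa_0,\dots,\kappa_{3N}$. Thus the vectors $\mathbf g(\kappa_0),\dots,\mathbf g(\kappa_{3N})$ span $\CC^{2N+1}$, and \eqref{lowest} means that $P_*(x,\gamma,\mathbf v_\infty,\cdot)$ is the zero polynomial.

Expand $P_*$ in $x$ and $\mathbf q$, and choose a nonzero coefficient $Q(\gamma,\mathbf v)$. We have shown that $Q(\gamma,\mathbf v_\infty(\gamma))=0$ for uncountably many negative $\gamma$. By analyticity this holds on $\CC\setminus[1,+\infty)$. Since $T_1=\Li_{3/2}(\gamma)/\sqrt{2\pi}$, it contradicts Lemma \ref{lemLi}. Hence the functions \eqref{list} are algebraically independent.

For the second statement of (b), regard $q$ and $v$ as differential indeterminates, and work modulo the differential ideal generated by \eqref{mkdv}, \eqref{string}. Let $\mathcal B$ be the algebra generated by $t$ and the elements \eqref{list}. We check that it is closed under the three derivations.
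\begin{itemize}
\item The subalgebra generated by $x$, $t$, $Dq$, $Dv$ and all $\partial_x^mq$ is closed under $\partial_x$, by \eqref{string} and $\partial_xDv=-2qDq$. It therefore contains every $D\partial_x^mq$. So $D\mathcal B\subset\mathcal B$.
\item We have $\partial_xD^nq=D^nq_x\in\mathcal B$ and $\partial_xD^nv=-D^n(q^2)\in\mathcal B$. So $\partial_x\mathcal B\subset\mathcal B$.
\item We have $q_t,v_t\in\mathcal B$, and $\partial_t$ commutes with $\partial_x$ and $D$. So $\partial_t\mathcal B\subset\mathcal B$.
\end{itemize}
Thus every differential polynomial is congruent to a polynomial in $t$ and the elements \eqref{list}. If it vanishes on our solution, then by the first statement this polynomial is zero for each $t$, and hence is zero. This proves (b).

\subsection{Fixed $\gamma$, and proof of (c)}
If $u$ is differentially algebraic, then so is $q$, because $q_x=q^2-u$. So suppose that $q(\cdot,t;\gamma)$ is differentially algebraic for some $t\in\R$ and $\gamma\in(0,1]$.

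{\bf The case $t>0$.} We have $P[q]\equiv0$ for a nonzero $P$ with constant coefficients (Section \ref{sectDA}). By Lemma \ref{lemProp}, the same equation holds for all $\gamma\in(0,1)$. This contradicts (b).

{\bf The case $t\le0$.} Since $W_x=q_x-q^2$, the function $W$ is differentially algebraic too. So $P[W]\equiv0$ for a nonzero $P$ with constant coefficients. Take $\nu=\ln\gamma\le0$ and collect the terms of \eqref{series} with equal exponents:
\[
\widehat W=\sum_\lambda c_\lambda\e^{\lambda x}.
\]
Now there are arbitrarily large admissible $\eta$, so \eqref{cancel} gives $P[\widehat W]=0$. By Lemma \ref{lemOst}, the $\Q$-span $V$ of the set $\{\lambda:c_\lambda\ne0\}$ has finite dimension.

We claim that $\kappa_j\in V$ for every $j$, and argue by induction on $\Re\kappa_j$. If $\kappa_j$ is a sum of two or more of the $\kappa_l$, with repetitions allowed, then these have smaller real parts and lie in $V$. Otherwise the only term of \eqref{series} with the exponent $2\kappa_j$ is $2E_j$, and so $c_{2\kappa_j}\ne0$.

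But $\kappa_j^2=-4\pi i\,(j+\frac\nu{2\pi i})$. By Lemma \ref{lemRoots}, the $\kappa_j$ span a space of infinite dimension over $\Q$. This contradiction proves (c).

\section{One-pager on algebraic differential equations}\label{sectDA}
An analytic function $y$ is differentially algebraic if and only if the field $\CC(x,y,y',\dots)$ has finite transcendence degree over $\CC$. In that case $y,y',\dots$ are algebraically dependent over $\CC$, so $y$ also satisfies an equation $P[y]=0$ with constant coefficients. The class of such functions is closed under algebraic operations, differentiation, integration and composition. See \cite{O,Ru} for these facts. The next two lemmas are versions of classical results of Ostrowski \cite{O} and Hurwitz \cite{H}.

\begin{lemma}\label{lemOst}
Let $y=\sum c_\lambda\e^{\lambda x}$ be a formal series with complex exponents, finitely many in each half-plane $\Re\lambda<A$. If $P[y]=0$ for a nonzero $P\in\CC[y_0,\dots,y_N]$, then the exponents with $c_\lambda\ne0$ span a space of dimension at most $N$ over $\Q$.
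\end{lemma}

\begin{proof}
Order $\CC$ by the real part, and then by the imaginary part. Every nonzero series of the given kind has a least exponent. Choose $P$ of the least degree. Then the operator $\mathcal L=\sum_m(\partial P/\partial y_m)[y]\,\partial_x^m$ is not zero. Its part with the least exponent has the form $\e^{\alpha x}I(\partial_x)$, where $I\neq0$ is a polynomial of degree at most $N$. The least exponent of any nonzero solution of $\mathcal Lz=0$ is a root of $I$. Hence $\dim\ker\mathcal L\le N$.

For a $\Q$-linear map $\chi:\CC\to\Q$, the rule $\delta_\chi\e^{\lambda x}=\chi(\lambda)\e^{\lambda x}$ defines a $\CC$-linear derivation that commutes with $\partial_x$. So $\delta_\chi y\in\ker\mathcal L$. If $y$ had $N+1$ exponents independent over $\Q$, the maps $\chi$ dual to them would give $N+1$ linearly independent elements of this kernel.
\end{proof}

\begin{lemma}\label{lemLi}
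Let $y=\Li_{3/2}(\gamma)=\sum_{n\ge1}n^{-3/2}\gamma^n$. Then $\gamma,y,Dy,D^2y,\dots$ are algebraically independent over $\CC$.
\end{lemma}

\begin{proof}
Write $Q\{y\}=Q(\gamma,y,\dots,D^Ny)$, and suppose that $Q\{y\}=0$ with $Q\ne0$ of the least degree. Then
\[
\sum_m(\partial Q/\partial y_m)\{y\}\,z^m=\gamma^\alpha I(z)+\OO(\gamma^{\alpha+1})
\]
for an integer $\alpha\ge0$ and a polynomial $I\ne0$. Let $y_{<n}$ be the sum of the terms of $y$ of degree less than $n$. For $n>\alpha$, Taylor's formula gives
\[
Q\{y_{<n}\}=-I(n)\,n^{-3/2}\gamma^{n+\alpha}+\OO(\gamma^{n+\alpha+1}).
\]
So for all large $n$, the number $n^{-3/2}$ lies in the field generated by the coefficients of $Q$, $I$ and $y_{<n}$. By induction, all $\sqrt n$ lie in one finitely generated extension of $\Q$. This is impossible, since the algebraic numbers in such an extension form a finite extension of $\Q$.
\end{proof}

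\begin{lemma}\label{lemRoots}
Let $c\in\CC$ and $z_j^2=c+j$ for $j=1,2,\dots$. Then the $z_j$ span a space of infinite dimension over $\Q$.
\end{lemma}

\begin{proof}
Otherwise they generate a finitely generated $\Q$-algebra, which contains $c$. Its quotient by a maximal ideal is a number field. So we may assume that $c$ and all $z_j$ lie in a number field, of degree $d$ say. Choose an integer $m\ge1$ such that $mc$ is an algebraic integer. Then every $mz_j$ is an algebraic integer.

Under each of the $d$ complex embeddings, $z_j$ goes to $\pm\sqrt j+\OO(j^{-1/2})$. Among any $2^d+1$ consecutive large indices there are two, $j\neq l$, with the same $d$ signs. Then $m(z_j-z_l)$ is a nonzero algebraic integer, and all its conjugates are $\OO(j^{-1/2})$. For large $j$ its norm is less than $1$ in absolute value, a contradiction.
\end{proof}

\end{document}
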